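# Regret of Max-Min Client Scheduling over Wireless Channels: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), a server must assign clients to channels whose delays it does not know. Wei et al. treat this as a multi-agent multi-armed bandit (MAMAB), and their main theorem bounds the regret of their scheduler by a multiple of the logarithm of the number of rounds. We give a short proof of logarithmic regret for that scheduler. Each round is charged to the worst edge of its matching, which leaves one scalar comparison and two one-sided tail estimates. We also show that the original inequality is false in its stated generality, because it loses a factor of the order of the number of clients. Our bound restores this factor. It implies the original inequality, with the original constants, when the delay weight $V$ is large enough, and for every $V\ge1$ if the scheduler explores less.

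## I. Introduction

A round of FL ends only when its slowest scheduled client has reported. The server therefore wants a matching of clients to channels whose worst link is as good as possible, and it has to learn the links while using them. Wei et al. [1] do this with upper confidence bound (UCB) indices, virtual queues and max-min matching. For $U$ clients, $N$ channels and $T$ rounds, their main result [1, Theorem 4] asserts that

$$
R_{\rm reg}\le \Delta_{\max}\left(\frac{4V^2N(U+2)\log T}{(\Delta_{\min}-Q_{\max}-\varepsilon)^2}+(2U+1)N\right) \tag{1}
$$

whenever $\varepsilon<\Delta_{\min}-Q_{\max}$. Here $\Delta_{\min}$ and $\Delta_{\max}$ are the extreme reward gaps, $Q_{\max}$ bounds the queues, $\varepsilon$ is the precision of the matching routine, and $V$ weighs delay against queue length.

The argument in [1] follows a pattern introduced for a single player in [2] and extended to matchings in [3], [4]. It sums over time and $2U$ sample counts, and distinguishes $2U+1$ events. The closest general analysis is that of Chen et al. [5], which covers monotone smooth rewards, including the minimum. It uses auxiliary counters, a two-sided confidence event for all edges, and a summation over the different gaps at which an edge can be played. The work in [6] sharpens this analysis for additive rewards. Logarithmic regret is also known for decentralized max-min assignment [7] and for FL client selection [8], [9], where [9] maximizes a minimum of UCB indices plus a history-dependent term.

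Logarithmic regret for such objectives is thus not new. These theorems do not apply as stated to the scheduler of [1], which combines queue offsets, random rounds and a separate clock for each client. They also require more machinery than it needs. The gap of a matching *equals* the gap of its worst edge, so that edge can be treated as an ordinary bandit arm. For an ordinary arm we use the standard argument of [10] and [11, Ch. 8], which compares indices with a fixed threshold and counts by sample size.

This paper makes three contributions.

- We prove an edge-by-edge regret bound for the unchanged scheduler, using only Hoeffding's inequality. The proof needs no auxiliary counters, joint confidence event, summation over gaps or initialization phase.
- We derive (1), with its exact constants, under an explicit lower bound on $V$. We also derive it for all $V\ge1$ after a small change to the scheduler.
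- We show that (1) cannot be proved at its full stated strength. It already fails for $V=1$ and $U=N=67$, with deterministic rewards and empty queues.

Section II fixes the model, and Section III recalls the scheduler. Section IV states and discusses the results, and Section V concludes. The upper and lower bounds are proved in the appendices.

## II. System Model

### A. Reward Model

Let $U\ge N\ge1$ and $U\ge2$. An *edge* $f=(i,j)$ joins client $i$ to channel $j$. A *matching* is a set of $N$ edges, no two of which share a client or a channel.

In round $t=0,\dots,T-1$, the server picks a matching $a(t)$. For each $f\in a(t)$ it observes the reward $r_f(t)=\max\{1-d_f(t)/d_{\max},0\}$, where $d_f(t)$ is the delay and $d_{\max}$ is the deadline. Rewards lie in $[0,1]$ and are i.i.d. over rounds, with means $\mu_f$. Different edges may be dependent.

The successive observations of an edge form an i.i.d. sequence, which we extend by independent copies after its last use. Let $\hat\mu_{f,s}$ be the average of its first $s$ terms. Hoeffding's inequality [12] states that, for $s\ge1$, $z\ge0$ and either choice of sign,

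$$
\mathbb P\left\{\pm(\hat\mu_{f,s}-\mu_f)\ge\sqrt{z/s}\right\}\le e^{-2z}. \tag{2}
$$

### B. Virtual Queues

Client $i$ has a target participation ratio $\beta_i\in(0,1]$. Privacy and data imbalance affect the scheduler only through these ratios. The queues evolve by

$$
Q_i(0)=0,\qquad Q_i(t+1)=\max\{Q_i(t)+\beta_i-\mathbf 1_i(t),\,0\},
$$

where $\mathbf 1_i(t)$ indicates that client $i$ is scheduled in round $t$ and meets the deadline.

### C. Problem Formulation

Put $\mu(a)=\min_{f\in a}\mu_f$. Fix a matching $a^\star$ attaining the largest value $\mu^\star$. Assume that some matching is suboptimal, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive values of $\mu^\star-\mu(a)$.

Given $q\ge0$, call round $t$ *counted* if $Q_i(t)\le q$ for all $i$. Define

$$
R_q(T)=\mathbb E\sum_{t<T,\ t\text{ counted}}\bigl(\mu^\star-\mu(a(t))\bigr). \tag{3}
$$

If the queues are bounded by $Q_{\max}$, as in (1), then $q=Q_{\max}$ counts every round and (3) is the regret $R_{\rm reg}$. Allowing any $q$ keeps the results meaningful when the queues have no small almost sure bound.

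Two conventions of [1] need comment. First, its minimum runs over all clients. Read literally, this gives every matching the value zero when $U>N$, so its hypothesis $\Delta_{\min}>0$ forces $U=N$. Our minimum over scheduled clients agrees in that case and also covers $U>N$.

Second, the formula for regret in [1, Appendix C] subtracts a time average from $T\mu^\star$. What that appendix estimates is $\Delta_{\max}$ times the expected number of suboptimal rounds, so we use the usual definition (3).

## III. Collaborative MAMAB Based Scheduling

Let $x_f(t)$ be the number of uses of $f=(i,j)$ before round $t$. Let $n_i(t)=\sum_j x_{(i,j)}(t)$ be the clock of client $i$. For $V>0$ and $c>1$, define

$$
u_f(t)=\hat\mu_{f,x_f(t)}+\sqrt{\frac{c\log n_i(t)}{x_f(t)}},\qquad e_f(t)=Q_i(t)+Vu_f(t), \tag{4}
$$

with $u_f(t)=+\infty$ if $x_f(t)=0$. Logarithms are natural.

The matching in round $0$ is arbitrary. With probability $e^{-t/T_0}$, the matching in round $t+1$ is drawn at random. We call these rounds, including round $0$, *random*. Their total number $F$ satisfies

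$$
\mathbb E F\le 1+\sum_{t\ge0}e^{-t/T_0}\le T_0+2. \tag{5}
$$

Every other round is *greedy*, and uses any matching such that

$$
\min_{f\in a(t)}e_f(t)\ \ge\ \max_a\min_{f\in a}e_f(t)-\varepsilon . \tag{6}
$$

Algorithm 1 of [1] is the case $c=U+2$.

## IV. Performance Evaluation

### A. Regret Bound

Write $\Delta_f=\mu^\star-\mu_f$. A *worst edge* of a matching is an edge of least mean in it. Let $\mathcal E$ be the set of worst edges of suboptimal matchings. No edge of $a^\star$ belongs to $\mathcal E$, and so

$$
|\mathcal E|\le (U-1)N,\qquad \Delta_{\min}\le\Delta_f\le\Delta_{\max}\quad(f\in\mathcal E). \tag{7}
$$

Set $W=1$ if $U=N$, and $W=1+q/\min_i\beta_i$ otherwise.

**Theorem 1.** *If $\theta=(q+\varepsilon)/V<\Delta_{\min}$, then for every $T\ge1$,*

$$
R_q(T)\le\sum_{f\in\mathcal E}\Delta_f\left(\frac{4c\log T}{(\Delta_f-\theta)^2}+\frac54\right)+\Delta_{\max}\left(NW\,\frac{2c-1}{2c-2}+T_0+2\right). \tag{8}
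$$

*Proof:* The argument is given in Appendix A. ∎

The sum has the form of the single-player bound in [2], with one term per edge. The queues and the matching error shrink each gap by $\theta$. A larger $V$ therefore improves the bound, as one expects when more weight is put on delay. For $V\ge1$ and $q=Q_{\max}$, the hypothesis of (1) implies that of Theorem 1.

### B. Recovering the Original Constants

**Theorem 2.** *Let $D=\Delta_{\min}-q-\varepsilon>0$ and $T_1=T_0+2N(W-1)$. Then*

$$
R_q(T)\le\Delta_{\max}\left(\frac{4V^2N(U+2)\log T}{D^2}+(2U+1)N\right)
$$

*for all $T\ge1$ in each of the following cases.*

*(a) The scheduler is that of [1], and $V^2\ge U-1+\dfrac{T_1}{2N(U+2)}$.*

*(b) $V\ge1$, the index (4) uses $c=1+2/U$ and the clock $t$ in place of $n_i(t)$, and all rounds after round $0$ are greedy.*

*In particular, (1) holds in both cases.*

*Proof:* The case $T=1$ is immediate, so let $T\ge2$. In both cases $V\ge1$, which gives $\Delta_f-\theta\ge D$ for $f\in\mathcal E$.

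In case (a), $(2c-1)/(2c-2)\le5/4$. Hence (7) and (8) give

$$
\frac{R_q(T)}{\Delta_{\max}}\le\frac{4(U-1)N(U+2)\log T}{D^2}+(2U+1)N+T_1. \tag{9}
$$

Since $D\le1$, replacing $U-1$ by $V^2$ raises the first term by at least $2T_1\log2\ge T_1$. This absorbs the last term.

In case (b), Appendix A applies with $W=1$ and $T_0=0$, because the clock takes each value once. Now $c(U-1)\le U+2$, and the terms without $\log T$ total at most $\Delta_{\max}$ times

$$
\tfrac54(U-1)N+N\left(1+\tfrac U4\right)+2\le(2U+1)N. \qquad ∎
$$

The derivation of (9) uses only $V\ge1$ and $D>0$. Thus (9) is a corrected form of (1) for the unchanged scheduler and all $V\ge1$: the factor $V^2$ becomes $U-1$, and $T_1$ is added.

### C. Necessity of the Correction

Some dependence on $T_0$ is unavoidable. Suppose the random matchings are uniform, fix $T$, and let $T_0\to\infty$. The regret from rounds $1,\dots,T-1$ tends to $T-1$ times the average gap, which exceeds (1) when $T$ is large. The next result shows that the coefficient of $\log T$ must change as well.

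**Theorem 3.** *Let $U=N=2k+1$ with $k\ge1$. There is an instance with deterministic rewards, a unique optimal matching, $Q_{\max}=0$, $\Delta_{\min}=1/5$ and $\Delta_{\max}=2/5$, on which the scheduler with $\varepsilon=0$ satisfies*

$$
\liminf_{T\to\infty}\frac{R_{\rm reg}}{\log T}\ge\frac52\,k^2c
$$

*for every $V$, every $T_0$ and every tie-breaking rule.*

*Proof:* The instance is constructed in Appendix B. ∎

On this instance, the coefficient of $\log T$ in (1) is $40V^2U(U+2)$. Taking $c=U+2$, we see that (1) fails for large $T$ whenever

$$
V^2<\frac{(U-1)^2}{64U}.
$$

This includes $V=1$ with $U=67$, and any fixed $V$ with $U$ odd and large enough. For $U=N$, both the leading term of (9) and the threshold in Theorem 2(a) therefore have the right order in $U$.

The factor is lost near the end of [1, Appendix C]. The number of suboptimal plays is defined there as a sum over all $UN$ edges, but is then bounded by only $N$ times the estimate for one edge.

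## V. Conclusion

Charging each round to its worst edge reduces the analysis of the max-min scheduler to a single-arm argument. This gives a short proof of logarithmic regret. The inequality stated in [1] is false in general, but follows from our bound when $V$ is large enough or exploration is reduced. For $U=N$ and fixed $T_0$, the value of $V^2$ required by the unchanged scheduler is of order $U$. We have not determined the best constant in that threshold.

## Appendix A: Proof of Theorem 1

Consider a counted greedy round $t$ in which $a(t)$ is suboptimal, and let $f$ be a worst edge of $a(t)$. The round costs exactly $\Delta_f$. Since the queues lie in $[0,q]$, comparing $a(t)$ with $a^\star$ in (6) gives

$$
u_f(t)\ge\min_{h\in a^\star}u_h(t)-\theta .
$$

Every $h\in a^\star$ has $\mu_h\ge\mu^\star$. Hence either

- **(A)** $u_h(t)<\mu_h$ for some $h\in a^\star$, or
- **(B)** $u_f(t)\ge\mu^\star-\theta=\mu_f+(\Delta_f-\theta)$.

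*Rounds of type (A).* Fix $h=(i,j)\in a^\star$. At most $W$ counted rounds share a value of the clock $n_i$. Indeed, if $U=N$ then $n_i(t)=t$. Otherwise, if counted rounds $t<t'$ share a value, then client $i$ is idle in rounds $t,\dots,t'-1$, so $(t'-t)\beta_i\le Q_i(t')\le q$.

If $u_h(t)<\mu_h$, then $s=x_h(t)$ and $n=n_i(t)$ satisfy $1\le s\le n$. By (2), the expected number of counted rounds with $u_h(t)<\mu_h$ is at most

$$
W\sum_{n\ge1}\sum_{s=1}^{n}\mathbb P\left\{\hat\mu_{h,s}+\sqrt{\frac{c\log n}{s}}<\mu_h\right\}\le W\sum_{n\ge1}n^{1-2c}\le W\,\frac{2c-1}{2c-2}.
$$

*Rounds of type (B).* Fix $f\in\mathcal E$ and put $L=4c\log T/(\Delta_f-\theta)^2$. Each round charged to $f$ uses $f$, so these rounds have distinct values $s=x_f(t)\in\{0,\dots,T-1\}$. At most $L+1$ of the values satisfy $s\le L$.

If $s>L$, then $\Delta_f-\theta>2\sqrt{c\log T/s}$. As no clock exceeds $T$, condition (B) forces

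$$
\hat\mu_{f,s}-\mu_f\ge\sqrt{c\log T/s}.
$$

By (2), this has probability at most $T^{-2c}\le T^{-2}$. The expected number of type (B) rounds charged to $f$ is thus at most $L+1+(T-1)/T^2\le L+5/4$.

Finally, a type (B) round charged to $f$ costs $\Delta_f$, while a type (A) round or a random round costs at most $\Delta_{\max}$. Summing over $f\in\mathcal E$ and the $N$ edges of $a^\star$, and using (5), gives (8). ∎

## Appendix B: Proof of Theorem 3

*The instance.* Label both the clients and the channels by a disjoint union $\{0\}\cup\mathcal A\cup\mathcal B$, where $|\mathcal A|=|\mathcal B|=k$. Matchings are then permutations of the labels. Choose constant delays that give the following rewards.

| Edges (client, channel) | Reward |
|---|---|
| $(i,i)$ for $i\ne0$; $(0,i)$ for $i\in\mathcal A$; $(j,0)$ for $j\in\mathcal B$ | $4/5$ |
| $(0,0)$ | $3/5$ |
| $\mathcal A\times\mathcal B$ | $2/5$ |
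| all others | $1/5$ |

Every client is scheduled and meets the deadline in every round, so all queues stay at zero.

The identity has value $3/5$. The off-diagonal edges of reward $4/5$ lead from $\mathcal B$ to $0$ or from $0$ to $\mathcal A$, and so form no cycle. Every other permutation therefore has value at most $2/5$.

For $(i,j)\in\mathcal A\times\mathcal B$, let $\pi_{ij}$ be the cycle $0\to i\to j\to0$, with all other labels fixed. Its edge $(i,j)$ has reward $2/5$, and its remaining edges have reward $4/5$. Thus $\Delta_{\min}=1/5$. Also $\Delta_{\max}=2/5$, because every edge lies in some matching.

By (5), $F$ is almost surely finite. Fix such a run, to which the asymptotic notation below refers. Let $M(T)$ be the number of suboptimal rounds before $T$.

*Upper bound on the use of each poor edge.* Rewards are deterministic, so $u_f(t)\ge\mu_f$ for all $f$ and $t$. By comparison with the identity, every edge used in a greedy round has $u_f(t)\ge3/5$. If $\Delta_f>0$, this requires $x_f(t)\le c\log t/\Delta_f^2$. Hence

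$$
x_f(T)\le \frac{c\log T}{\Delta_f^2}+1+F\qquad(\Delta_f>0). \tag{10}
$$

In particular, $M(T)=O(\log T)$.

*Lower bound on the use of each edge in $\mathcal A\times\mathcal B$.* For large $T$, let $\tau$ be the last greedy round before $T$ that uses the identity. Both $\tau$ and $x_{(0,0)}(\tau)$ equal $T-O(\log T)$, so $u_{(0,0)}(\tau)=3/5+o(1)$. Comparing the identity with $\pi_{ij}$ in (6) gives

$$
\min\{u_{(i,j)}(\tau),\,4/5\}\le u_{(0,0)}(\tau)=3/5+o(1).
$$

The square-root term in $u_{(i,j)}(\tau)$ is therefore at most $1/5+o(1)$, and

$$
x_{(i,j)}(T)\ge(25-o(1))\,c\log T\qquad\bigl((i,j)\in\mathcal A\times\mathcal B\bigr). \tag{11}
$$

*From edges to rounds.* Let $\mathcal C$ be the set of edges of reward $1/5$ whose client lies in $\mathcal B$. Then $|\mathcal C|=k(2k-1)\le2k^2$.

Suppose a matching contains $m\ge1$ edges of $\mathcal A\times\mathcal B$. These occupy $m$ channels in $\mathcal B$. The $m$ clients with the same labels cannot use their own channels, and at most one of them uses channel $0$. So the matching is suboptimal and contains at least $m-1$ edges of $\mathcal C$.

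Summing over rounds, and applying (11) and then (10) with $\Delta_f=2/5$, we get

$$
M(T)\ge\sum_{f\in\mathcal A\times\mathcal B}x_f(T)-\sum_{f\in\mathcal C}x_f(T)\ge\left(25k^2-\frac{25}{4}\cdot2k^2-o(1)\right)c\log T .
$$

Thus $\liminf_T M(T)/\log T\ge\frac{25}{2}k^2c$ almost surely. Each suboptimal round costs at least $1/5$, and Fatou's lemma gives the theorem. ∎

## References

[1] K. Wei, J. Li, C. Ma, M. Ding, C. Chen, S. Jin, Z. Han, and H. V. Poor, "Low-latency federated learning over wireless channels with differential privacy," arXiv:2106.13039, 2021.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[3] Y. Gai, B. Krishnamachari, and R. Jain, "Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations," *IEEE/ACM Trans. Netw.*, vol. 20, no. 5, 2012.

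[4] D. Kalathil, N. Nayyar, and R. Jain, "Decentralized learning for multi-player multi-armed bandits," arXiv:1206.3582.

[5] W. Chen, Y. Wang, Y. Yuan, and Q. Wang, "Combinatorial multi-armed bandit and its extension to probabilistically triggered arms," arXiv:1407.8339.

[6] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," in *Proc. AISTATS*, 2015; arXiv:1410.0949.

[7] C. Shi, W. Xiong, C. Shen, and J. Yang, "Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization," arXiv:2110.14622.

[8] W. Xia, T. Q. S. Quek, K. Guo, W. Wen, H. H. Yang, and H. Zhu, "Multi-armed bandit based client scheduling for federated learning," arXiv:2007.02315.

[9] D. Ben Ami, K. Cohen, and Q. Zhao, "Client selection for generalization in accelerated federated learning: A multi-armed bandit approach," arXiv:2303.10373.

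[10] A. Garivier and O. Cappé, "The KL-UCB algorithm for bounded stochastic bandits and beyond," in *Proc. COLT*, 2011.

[11] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
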